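# Worst-case complexity of conjugate gradients for crossed random effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned conjugate gradient (CG) methods make large mixed models tractable when the design resembles a random graph. We ask how slow they can be when all that is known is how well each pair of factors is connected. Let the matrix $\Lambda$ bound the pairwise maximal correlations of the factors, and let $N$ be the sample size. With Jacobi or SSOR preconditioning, the worst-case number of iterations for accuracy $\epsilon$ is $O(\log(N/\epsilon))$ if the largest eigenvalue of $\Lambda$ is below one. Otherwise it is of exact order $\sqrt{N\log(1/\epsilon)}$. For designs with balanced levels, the worst case is $N^\alpha$ up to a logarithmic factor, with $\alpha\in\{0,\frac13,\frac37,\frac7{15},\dots\}$. The exponent is determined by the number of disjoint sets of factors that reach the threshold. We also correct a pairwise criterion from the literature, and show that both preconditioners can slow CG down by a power of $N$.

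## 1. Introduction

Mixed models with crossed random effects describe data indexed by several categorical variables, such as users and products, or students and lecturers. Bayesian and likelihood-based inference for them requires solving many linear systems in the posterior precision matrix

$$
Q=T+\tau V^TV. \tag{1}
$$

Here $T$ is the diagonal prior precision, $\tau$ is the noise precision, and $V\in\mathbb R^{N\times p}$ is a sparse design matrix built from $K$ factors.

Pandolfi, Papaspiliopoulos and Zanella (2024), henceforth PPZ, give evidence that sparse Cholesky factorization of $Q$ typically has cubic cost, whereas Jacobi-preconditioned CG needs only a few dozen iterations. They explain this through the connectivity of the design. For $K=2$, the relevant quantity is the spectral gap of a bipartite graph. For $K>2$, they show that global connectivity is insufficient, and turn to the connectivity of each pair of factors. This is a convenient diagnostic, since it can be computed one two-way table at a time.

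We ask what such a diagnostic guarantees. *Among all designs with $N$ observations and prescribed pairwise connectivity, how many iterations can CG need?* Condition numbers cannot settle this, because CG adapts to isolated and clustered eigenvalues. Moreover, for fixed variance components, it takes many observations to create a small eigenvalue. The problem is to find the least favourable spectrum that $N$ observations can produce.

For general designs, we find a single threshold at which the answer jumps from at most $\log N$ to $\sqrt N$. If all pairs have maximal correlation at most $\lambda$, the threshold is $\lambda=1/(K-1)$. From that value on, the assumption does not improve the order of the worst case at all. For balanced designs there is a sequence of thresholds, at which the exponent takes the values $(2^s-1)/(2^{s+1}-1)$.

Section 2 reviews CG and Section 3 introduces the model. Section 4 states the main results, and Section 5 gives their consequences for other solvers. Sections 6 and 7 discuss related work and limitations. Proofs are in the appendix.

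## 2. Review of preconditioned conjugate gradients

Write $Q=D+L+L^T$, with $D$ diagonal and $L$ strictly lower triangular. We consider two preconditioners:

$$
M=D\quad\text{(Jacobi)},\qquad M=(D+L)D^{-1}(D+L)^T\quad\text{(SSOR)}.
$$

The first is analyzed by PPZ, and both are analyzed by Kündig and Sigrist (2025). Let $\mu_1\le\dots\le\mu_p$ be the eigenvalues of $M^{-1}Q$, and let $\bar\mu_1\le\dots\le\bar\mu_p$ be those of $\bar Q=D^{-1/2}QD^{-1/2}$. We assume exact arithmetic throughout.

### 2.1 Number of iterations

Let $\theta$ solve $Q\theta=\mathbf b$, and let $\theta^t$ be the $t$-th CG iterate. Let $\xi_j$ be the coordinates of $\theta-\theta^0$ in a $Q$-orthonormal basis of eigenvectors of $M^{-1}Q$. Then (Saad, 2003)

$$
\|\theta^t-\theta\|_Q^2=\min_{P\in\mathcal P_t}\sum_jP(\mu_j)^2\xi_j^2, \tag{2}
$$

where $\mathcal P_t$ is the set of polynomials of degree at most $t$ with $P(0)=1$.

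Define $t_\epsilon$ as the least $t$ such that $\|\theta^t-\theta\|_Q\le\epsilon\|\theta^0-\theta\|_Q$ for every $\mathbf b$. By Greenbaum (1979),

$$
t_\epsilon=\min\Big\{t:\ \min_{P\in\mathcal P_t}\max_j|P(\mu_j)|\le\epsilon\Big\}. \tag{3}
$$

### 2.2 The CG sampler

Drawing $\mathbf b\sim\mathcal N(\mathbf m,Q)$ gives $\theta\sim\mathcal N(Q^{-1}\mathbf m,Q^{-1})$. The CG sampler returns $\theta^t$ in place of $\theta$ (Papandreou and Yuille, 2010; Nishimura and Suchard, 2023). Here $\|\theta^t-\theta\|_Q$ is the largest error in any linear functional, in units of its posterior standard deviation. For fixed $\theta^0$, the $\xi_j$ are Gaussian with unit variance.

## 3. Crossed effects models and pairwise connectivity

**Model 1.** Observation $i\in\{1,\dots,N\}$ has level $g_k(i)\in\{1,\dots,G_k\}$ of factor $k\in\{1,\dots,K\}$, and

$$
y_i\mid\theta\sim\mathcal N\Big(\theta_0+\sum_{k=1}^K\theta_{k,g_k(i)},\ \tau^{-1}\Big),\qquad \theta_{k,g}\sim\mathcal N(0,T_k^{-1}),
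$$

independently. The intercept has prior precision $T_0\ge0$, and every level is observed at least once.

We order the parameters factor by factor. Their posterior precision is (1), with $p=1+\sum_kG_k$.

### 3.1 Design assumptions

To $\theta_k\in\mathbb R^{G_k}$ associate $f_k=(\theta_{k,g_k(i)})_{i\le N}\in\mathbb R^N$, and set $f_0=\theta_0\mathbb 1$. Call $f_k$ *centered* if its entries sum to zero. The *maximal correlation* of factors $k$ and $h$ is

$$
\rho_{kh}=\max\big\{|f_k^Tf_h|:\ f_k,f_h\text{ centered},\ \|f_k\|\le1,\ \|f_h\|\le1\big\}.
$$

If both factors have at least two levels, $1-\rho_{kh}$ is the spectral gap of the weighted bipartite graph given by their two-way table. Thus $\rho_{kh}=1$ exactly when that graph is disconnected, as it is for nested factors.

Fix a symmetric $K\times K$ matrix $\Lambda$ with zero diagonal and rational off-diagonal entries $\lambda_{kh}\in(0,1]$. A design *obeys* $\Lambda$ if $\rho_{kh}\le\lambda_{kh}$ for all $k\ne h$. It is *balanced* if each level of factor $k$ is observed $N/G_k$ times, for every $k$. The $G_k$ may differ.

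Let $t^{\rm all}_\epsilon(N)$ be the maximum of $t_\epsilon$ over designs that obey $\Lambda$ and have at most $N$ observations. Let $t^{\rm bal}_\epsilon(N)$ be the maximum over the balanced ones.

For a set $S$ of factors, let $\gamma(S)$ be the largest eigenvalue of the principal submatrix $\Lambda_S$. Call $S$ *critical* if $\gamma(S)\ge1$. Our results depend on

$$
\gamma=\gamma(\{1,\dots,K\}),\qquad s=\text{the maximum number of pairwise disjoint critical sets}.
$$

Note that $s=0$ if and only if $\gamma<1$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $K,\Lambda,\tau$ and $T_0,\dots,T_K$.

## 4. Worst-case analysis of CG convergence

### 4.1 The effective condition number

PPZ study the ratio $\kappa_{K+1,p-2}(\bar Q)=\bar\mu_{p-2}/\bar\mu_{K+1}$. For pairwise connected designs, their Theorem 6 bounds it by $(1+\lambda^*)/(1-\lambda^*)$ whenever $\lambda^*=\sqrt{K-1}\max_{k\ne h}\rho_{kh}<1$. The next example shows that this condition is too weak.

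**Example 1.** Take $K=3$ factors with three levels each, and $T=I$. Let the six observations be the permutations of $(1,2,3)$. Each pair of factors forms a 6-cycle, so $\rho_{kh}=1/2$, and the claimed bound is $3+2\sqrt2<6$.

The null vectors of $V$ with $\theta_0=0$ include $(u,u,u)$ with $u\perp\mathbb 1$, and the factorwise constants that sum to zero. They give $\bar Q$ the eigenvalue $1/(1+2\tau)$ four times. The vectors $(c_1u,c_2u,c_3u)$ with $u\perp\mathbb 1$ and $c_1+c_2+c_3=0$ give the eigenvalue $(1+3\tau)/(1+2\tau)$ four times. Hence $\kappa_{4,8}(\bar Q)\ge1+3\tau$, which violates the bound already at $\tau=2$.

The step that fails is in their Lemma 2, where the squared norm of a sum is bounded by the sum of the squared norms. A valid version is the following.

**Proposition 1.** *If a design obeys $\Lambda$, then $\bar\mu_{K+1}\ge1-\gamma$ and $\bar\mu_{p-1}\le1+\gamma$. In particular, $\kappa_{K+1,p-2}(\bar Q)\le(1+\gamma)/(1-\gamma)$ when $\gamma<1$.*

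### 4.2 Arbitrary designs

The condition $\gamma<1$ is exactly what separates fast from slow convergence.

**Theorem 1.** *Consider Model 1 with Jacobi or SSOR preconditioning. Let $N\ge C$ and $e^{-N}\le\epsilon\le e^{-1}$.*

*(a) If $\gamma<1$, then $t^{\rm all}_\epsilon(N)\le C\log(N/\epsilon)$.*

*(b) If $\gamma\ge1$, then*

$$
c\sqrt{N\log(1/\epsilon)}\ \le\ t^{\rm all}_\epsilon(N)\ \le\ C\sqrt{N\log(1/\epsilon)}.
$$

Taking all $\lambda_{kh}=1$ imposes no restriction, so part (b) also gives the worst case over all designs.

### 4.3 Balanced designs

**Theorem 2.** *Consider Model 1 with Jacobi or SSOR preconditioning. Let $s\ge1$, $N\ge C$ and $0<\epsilon\le e^{-1}$. Then*

$$
cN^{\alpha_s}\ \le\ t^{\rm bal}_\epsilon(N)\ \le\ CN^{\alpha_s}\log(N/\epsilon),\qquad \alpha_s=\frac{2^s-1}{2^{s+1}-1}.
$$

If all $\lambda_{kh}$ equal $\lambda$, then $\gamma=(K-1)\lambda$ and $s=\lfloor K/(1+\lceil1/\lambda\rceil)\rfloor$. With no connectivity assumption, the exponent is therefore $1/3$ for two or three factors and $3/7$ for four or five. Table 1 illustrates the case $K=6$.

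| Bound on $\rho_{kh}$ | $s$ | Balanced designs | All designs |
|---|---|---|---|
| $\lambda<1/5$ | 0 | $O(\log N)$ | $O(\log N)$ |
| $1/5\le\lambda<1/2$ | 1 | $N^{1/3}$ | $N^{1/2}$ |
| $1/2\le\lambda<1$ | 2 | $N^{3/7}$ | $N^{1/2}$ |
| $\lambda=1$ | 3 | $N^{7/15}$ | $N^{1/2}$ |

*Table 1: Worst-case number of iterations for six factors and fixed $\epsilon$. The balanced rates hold up to a factor $\log N$.*

The exponents have a simple interpretation. To delay CG for $m$ iterations, one wants eigenvalues near $(j/m)^2$ for $j=1,\dots,m$. A critical set whose factors have about $n$ levels can supply about $n$ eigenvalues, but the prior keeps them above a multiple of $n/N$. So if one critical set covers the indices up to $n_i$, a second can take over from there only if $n_{i+1}/N\lesssim(n_i/m)^2$. Solving this recursion with $n_0=1$ and $n_s=m$ gives $m\asymp N^{\alpha_s}$.

### 4.4 Lower bounds for the sampler

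The definition of $t_\epsilon$ involves the least favourable right-hand side. The random right-hand side of the sampler is just as difficult, whatever the responses.

**Proposition 2.** *Let $s\ge1$ and $N\ge C$. For either preconditioner, some design with at most $N$ observations obeys $\Lambda$ and has the following property. For every $\mathbf m$, every fixed $\theta^0$, every $\eta>0$ and every $t\le c\sqrt N$, the CG sampler satisfies*

$$
\Pr\big(\|\theta^t-\theta\|_Q\le\eta\big)\le C\eta .
$$

*The same holds for some balanced design and every $t\le cN^{\alpha_s}$.*

## 5. Consequences for other solvers

### 5.1 CG without preconditioning

Lemma 1 below gives $\lambda_{\min}(Q)\ge c$ and $\operatorname{tr}Q\le CN$. Hence at most $CN^{1/3}$ eigenvalues of $Q$ exceed $N^{2/3}$. By the argument of Spielman and Woo (2009), unpreconditioned CG then needs at most $CN^{1/3}\log(2/\epsilon)$ iterations on every design.

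Both preconditioners can therefore increase the number of iterations by a factor of order $N^{1/6}$. By Theorem 2, a polynomial loss already occurs for balanced designs with four factors.

### 5.2 Cholesky factorization

Random designs favour CG and nested designs favour Cholesky factorization. One might hope that every design is easy for one of the two, but this is false.

**Corollary 1.** *Let $\gamma\ge1$. There are arbitrarily large designs obeying $\Lambda$, with $p\ge cN$, on which preconditioned CG needs $cN^{3/2}$ operations for accuracy $e^{-1}$, and sparse Cholesky factorization needs $cN^3$ operations under every ordering.*

### 5.3 General linear systems

Strictly above the threshold, pairwise connectivity does not simplify the algebra either.

**Theorem 3.** *Let $\gamma>1$ and $T_1=\dots=T_K$. Let $B$ be an integer matrix with $n$ rows, no zero row or column, and rows of $\ell_1$-norm at most three. In time $O(n)$ one can construct a design that obeys $\Lambda$ and has $N\le Cn$, and an injective matrix $J$, such that*

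$$
QJ=J\,(T_1I+\tau B^TB).
$$

*Each row of $J$ is zero or a signed unit vector. The construction and $C$ do not depend on the variance components.*

Thus solving $Q\theta=J\mathbf b$ solves the ridge system $(T_1I+\tau B^TB)f=\mathbf b$ exactly. Any integer linear system can be rewritten with rows of this form, by adding variables for partial sums and doublings. Kyng and Zhang (2017) develop quantitative reductions of that kind.

## 6. Comparison with existing works

Guarantees of scalability for crossed effects have mostly concerned random or specially structured designs (Papaspiliopoulos et al., 2020; Ghosh et al., 2022; PPZ). For general designs, Kündig and Sigrist (2025) bound the condition number by a multiple of the largest level count $d_{\max}$. They do so for Jacobi with any $K$ and for SSOR with $K=2$. This gives $O(\sqrt{d_{\max}}\log(1/\epsilon))$ iterations, which can be of order $\sqrt N\log(1/\epsilon)$ even under balance. Theorems 1 and 2 improve this worst case and supply matching lower bounds. We know of no earlier lower bounds of this kind for these models.

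The threshold has a precedent in work on Kazhdan's property (T). Ershov and Jaikin-Zapirain (2010) obtained the constant $1/(K-1)$ for angles between subspaces. Kassabov (2011, Theorem 1.2) showed that positive definiteness of $I-\Lambda$ is the sharp criterion for abstract subspace arrangements. Proposition 1 is an elementary estimate of the same type. The work in Theorems 1 and 2 lies in realizing, and limiting, whole families of small eigenvalues in designs of a given size. The corresponding eigenvectors are known in statistics as concurvities (Donnell et al., 1994).

Several of our tools are classical. The treatment of small eigenvalues follows Axelsson and Lindskog (1986). Bounding a polynomial by its values on a net goes back to Ehlich and Zeller (1964). The balanced designs start from linear orthogonal arrays (Hedayat et al., 1999). That a smaller condition number can come with slower CG convergence is also known; see Gergelits et al. (2019).

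## 7. Discussion

The number $\gamma$, computed from the observed $\rho_{kh}$, certifies fast convergence when it is below one. Theorem 1 shows that no weaker system of bounds on the $\rho_{kh}$ does so. These are worst-case statements, and they do not contradict the good behaviour of CG on typical designs.

PPZ report gains from omitting one level per factor. This does not affect the lower bound of Theorem 1. The eigenvectors in its proof are supported on separate cycles, and if each cycle is included $K+1$ times, one copy survives the omissions.

Some questions remain. Theorem 2 leaves a logarithmic gap. Our slow designs observe some cells many times, and forbidding replication may lower the exponents. Finally, rounding errors delay the deflation of large eigenvalues, so the advantage of unpreconditioned CG in Section 5.1 may not persist in floating point.

## Appendix A. Proofs

### A.1 Preliminaries

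In the notation of Section 3.1,

$$
\theta^TQ\theta=\theta^TT\theta+\tau\Big\|\sum_{k=0}^Kf_k\Big\|^2,\qquad
\theta^TD\theta=\theta^TT\theta+\tau\sum_{k=0}^K\|f_k\|^2. \tag{4}
$$

If the design obeys $\Lambda$ and $f_k$ is centered for all $k\in S$, then

$$
\bigg|\Big\|\sum_{k\in S}f_k\Big\|^2-\sum_{k\in S}\|f_k\|^2\bigg|\le\sum_{k,h\in S}\lambda_{kh}\|f_k\|\|f_h\|\le\gamma(S)\sum_{k\in S}\|f_k\|^2. \tag{5}
$$

**Proof of Proposition 1.** Consider the subspace, of codimension $K$, on which $f_1,\dots,f_K$ are centered. There they are orthogonal to $f_0$, so (4) and (5) give $\theta^TQ\theta\ge(1-\gamma)\theta^TD\theta$.

Next consider the hyperplane on which $\sum_{k=0}^Kf_k$ is centered. Centering each $f_k$ leaves this sum unchanged and increases no norm, so $\theta^TQ\theta\le(1+\gamma)\theta^TD\theta$ there. Both claims follow from the Courant–Fischer theorem. ∎

**Lemma 1.** *For every design, $\lambda_{\min}(Q)\ge c$ and $\operatorname{tr}Q\le CN$. For both preconditioners,*

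$$
c\bar\mu_j\le\mu_j\le C\bar\mu_j,\qquad \mu_p\le C,\qquad \sum_j\mu_j^{-1}\le CN .
$$

*Proof.* The form $\theta^TQ\theta$ dominates a constant multiple of $\sum_{k\ge1}\|\theta_k\|^2+(V\theta)_1^2$. Also $\theta_0^2\le2(V\theta)_1^2+2K\sum_{k\ge1}\|\theta_k\|^2$. Hence $\lambda_{\min}(Q)\ge c$. Since $G_k\le N$, we have $\operatorname{tr}Q\le CN$. Therefore

$$
\operatorname{tr}\bar Q^{-1}=\sum_jQ_{jj}(Q^{-1})_{jj}\le CN .
$$

Moreover $\bar\mu_p\le K+1$ by (4).

It remains to compare SSOR with Jacobi. Put $\bar L=D^{-1/2}LD^{-1/2}$. For SSOR, the $\mu_j$ are the eigenvalues of

$$
(I+\bar L)^{-1}\bar Q(I+\bar L)^{-T}. \tag{6}
$$

The matrix $\bar L$ is strictly block triangular with $K+1$ block rows, and its blocks have norm at most one. So $\|\bar L\|\le K$ and $\bar L^{K+1}=0$. Thus $I+\bar L$ and its inverse have norm at most $C$, and Courant–Fischer gives the comparison. ∎

For $b>0$ and an integer $u\ge1$, set

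$$
\Phi_u(x)=\sin^2\big(u\arcsin\sqrt{x/b}\big).
$$

This is a polynomial of degree $u$ that vanishes at zero and maps $[0,b]$ into $[0,1]$.

**Lemma 2.** *If $\mu_p\le b$ and $0<a<b$, then*

$$
t_\epsilon\le1+\sqrt{b/a}\,\Big\{\log(2/\epsilon)+\sum_{\mu_j<a}\big(3+\log(a/\mu_j)\big)\Big\}.
$$

*Proof.* Take $u=\lfloor\sqrt{b/a}\rfloor$. For $0<\mu<a$, the angle $u\arcsin\sqrt{\mu/b}$ lies between $\frac12\sqrt{\mu/a}$ and $\pi/2$. Hence $\Phi_u(\mu)\ge\mu/(\pi^2a)$. The polynomial $1-\Phi_u(x)/\Phi_u(\mu)$ belongs to $\mathcal P_u$, vanishes at $\mu$, and has modulus at most $\pi^2a/\mu$ on $[0,b]$.

Multiply these polynomials over all $\mu_j<a$. Multiply the result by the Chebyshev polynomial in $\mathcal P_v$ for the interval $[a,b]$, whose modulus there is at most $2e^{-2v\sqrt{a/b}}$. The product has modulus at most $\epsilon$ on the spectrum as soon as

$$
2v\sqrt{a/b}\ge\log(2/\epsilon)+\sum_{\mu_j<a}\log(\pi^2a/\mu_j).
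$$

Adding the degrees and using (3) gives the claim. ∎

### A.2 Upper bounds

In this subsection $b\ge2$ is a constant that bounds $\mu_p$. Lemma 1 also gives $\mu_1\ge c/N$.

**Upper bounds in Theorem 1.** If $\gamma<1$, Proposition 1 and Lemma 1 show that at most $K$ eigenvalues lie below a suitable constant $a$. Lemma 2 then gives (a).

For (b), take $a=\log(1/\epsilon)/N\le1$. Since $3+\log x\le3x$ for $x\ge1$, the sum in Lemma 2 is at most $3a\sum_j\mu_j^{-1}\le C\log(1/\epsilon)$. Hence $t_\epsilon\le C\sqrt{N\log(1/\epsilon)}$. ∎

**Upper bound in Theorem 2.** Put $d_k=N/G_k$. The $\bar\mu_j$ do not depend on the order of the factors, so in bounding them we may assume $d_1\le\dots\le d_K$. Set $d_0=1$ and $d_{K+1}=N$.

For $0\le j\le K$, let $j^+$ be the least index such that $\{j+1,\dots,j^+\}$ is critical. Put $j^+=K+1$ if there is none. Then $S=\{j+1,\dots,j^+-1\}$ is empty or not critical.

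Consider the subspace on which $\theta_0=0$, $f_k$ is centered for $k\in S$, and $\theta_k=0$ for $k\ge j^+$. Its codimension is at most $(2K+1)N/d_{j^+}$. On this subspace, for $1\le k\le j$,

$$
\|f_k\|^2=d_k\|\theta_k\|^2\le Cd_j\,\theta^TQ\theta .
$$

By (5) and $\gamma(S)<1$, we also have

$$
\sum_{k\in S}\|f_k\|^2\le C\Big\|\sum_{k\in S}f_k\Big\|^2=C\Big\|V\theta-\sum_{k\le j}f_k\Big\|^2\le Cd_j\,\theta^TQ\theta .
$$

Thus $\theta^TD\theta\le Cd_j\,\theta^TQ\theta$ on the subspace. By Courant–Fischer and Lemma 1, at most $CN/d_{j^+}$ of the $\mu$'s lie below $c/d_j$. Lemma 2 now gives

$$
t_\epsilon\le C\,\frac{N\sqrt{d_j}}{d_{j^+}}\,\log(N/\epsilon),\qquad 0\le j\le K. \tag{7}
$$

Let $j_0=0$ and $j_{i+1}=j_i^+$, and stop when $j_{s'+1}=K+1$. The first $s'$ steps produce disjoint critical sets, so $s'\le s$. The following product telescopes:

$$
\prod_{i=0}^{s'}\bigg(\frac{N\sqrt{d_{j_i}}}{d_{j_{i+1}}}\bigg)^{2^i}=\frac{N^{2^{s'+1}-1}}{N^{2^{s'}}}=N^{2^{s'}-1}.
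$$

The exponents on the left sum to $2^{s'+1}-1$. So one of the bases is at most $N^{\alpha_{s'}}\le N^{\alpha_s}$, where $\alpha_0=0$. Substituting it in (7) completes the proof. ∎

### A.3 Spreading two factors over a critical set

From now on we view a design as a vector of random variables, namely the levels of a uniformly chosen observation. The *table* of two variables is their matrix of joint counts.

Let $S$ be critical. There is a positive rational vector $u$ with $\Lambda_Su\ge u$ entrywise. If $\gamma(S)>1$, approximate the Perron vector. If $\gamma(S)=1$, the Perron vector spans the kernel of the rational matrix $I-\Lambda_S$, so it can be chosen rational.

For $k\ne h$ in $S$ and an integer $n_*$, define

$$
q_{kh}=\frac{\lambda_{kh}u_ku_h}{n_*},\qquad q_k=\sum_{h\ne k}q_{kh},\qquad R_{kh}=\frac{q_{kh}}{\sqrt{q_kq_h}},\qquad R_{kk}=0 .
$$

Choose $n_*$ so large and divisible that $\sum_{k<h}q_{kh}\le\frac12$, that $q_kq_h\le q_{kh}$, and that each $1/q_k$ is an integer. Since $q_k\ge u_k^2/n_*$, we have $R_{kh}\le\lambda_{kh}$. The matrix $R$ fixes the positive vector $(\sqrt{q_k})_k$, so its largest eigenvalue equals one and is simple. We fix these choices once for each critical set.

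**Construction 1.** The inputs are variables $X,X'$ and $(Y_k)_{k\in S}$. The table of $(X,X')$ is symmetric, and every other pair of inputs is independent. Using auxiliary randomness independent of the inputs, proceed as follows.

1. Draw a set $A$, equal to $\{k,h\}$ with probability $q_{kh}$ and empty otherwise.
2. If $A\ne\emptyset$, toss a fair coin to give one of its members the level $(+,X)$ and the other the level $(-,X')$.
3. Give each $k\in S\setminus A$ the level $(U_k,Y_k)$, where the $U_k$ are independent and uniform on $\{1,\dots,2/q_k-2\}$.

The auxiliary randomness has a fixed rational law. Realizing it on a product space multiplies the number of observations by a constant.

**Lemma 3.** *The resulting factors satisfy $\rho_{kh}\le\lambda_{kh}$. If all inputs are uniform on sets of the same size, these factors are balanced.*

*Proof.* Each possible first coordinate of the level of factor $k$ has probability $q_k/2$. This proves balance.

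Given $A$, the levels of $k$ and $h$ are independent unless $A=\{k,h\}$. The conditional law of the level of $k$ depends only on whether $k\in A$. Hence, for functions $f_k,f_h$ of the two levels,

$$
\operatorname{Cov}(f_k,f_h)=\operatorname{Cov}\big(\mathbb E[f_k|A],\mathbb E[f_h|A]\big)+q_{kh}\operatorname{Cov}\big(f_k,f_h\mid A=\{k,h\}\big).
$$

Since $\mathbb E\operatorname{Var}(f_k|A)\ge q_k\operatorname{Var}(f_k\mid k\in A)$, the second term has modulus at most

$$
R_{kh}\big\{\mathbb E\operatorname{Var}(f_k|A)\ \mathbb E\operatorname{Var}(f_h|A)\big\}^{1/2}.
$$

The two conditional expectations in the first term are affine functions of the indicators of $k\in A$ and $h\in A$. These indicators have correlation

$$
R_{kh}\,\frac{1-q_kq_h/q_{kh}}{\sqrt{(1-q_k)(1-q_h)}} .
$$

This lies in $[0,R_{kh}]$, because $\max(q_k,q_h)\le q_kq_h/q_{kh}\le1$. The Cauchy–Schwarz inequality and the law of total variance now give $\rho_{kh}\le R_{kh}$. ∎

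An *$(n,d,w)$-cycle* is a diagonal block of the input table of $(X,X')$ of the form

$$
(d-2w)I_n+w(\Pi+\Pi^T),
$$

with zeros elsewhere in its rows and columns. Here $\Pi$ is a cyclic permutation matrix and $w\ge1$ is an integer. With $\sigma=4w/d$, the eigenvalues of the block are $d\{1-\sigma\sin^2(\pi j/n)\}$ for $j\in\mathbb Z$.

**Lemma 4.** *There are constants $0<c_1\le C_1$ and integers $H\ge K$, $r\ge1$ with the following property. Suppose that the factors in $S$ come from Construction 1, that each other factor is independent of each factor in $S$, and that every observation is then replicated $r$ times. Then each $(n,d,w)$-cycle with $\sigma\le1/H$ gives $M^{-1}Q$ the eigenvalues*

$$
\chi\big(\sigma\sin^2(\pi j/n)\big),\qquad j\in\mathbb Z,
$$

*for some smooth function $\chi$ on $[0,1/H]$ with $0<\chi(0)\le c_1/d$ and $c_1\le\chi'\le C_1$.*

*Proof.* Let $\varphi$ be a real eigenvector of the cycle with eigenvalue $d(1-z)$, extended by zero. For $k\in S$, let $\theta^{(k)}\in\mathbb R^p$ equal $\pm\varphi(x)$ at level $(\pm,x)$ of factor $k$, and zero at all other coordinates. Let $f_k$ be the corresponding function of the level. Then $\mathbb Ef_k=0$ and $\mathbb Ef_k^2=q_k\mathbb E\varphi(X)^2$. For $h\ne k$ in $S$,

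$$
\mathbb E[f_h\mid\text{level of }k]=-(1-z)\frac{q_{kh}}{q_k}f_k. \tag{8}
$$

At a level $(\pm,x)$, this holds because the other member of $A$ is $h$ with probability $q_{kh}/q_k$. At the other levels both sides vanish, because $X$ and $X'$ have the same law and each is independent of $Y_k$. In addition, $f_h$ is orthogonal to the constants and to every function of a factor outside $S$.

All levels $(\pm,x)$ of factor $k$ with $x$ in the cycle have the same count $\tilde d_k\ge rd$. Let $E$ be the diagonal matrix with entries $E_k=\{\tau\tilde d_k/(T_k+\tau\tilde d_k)\}^{1/2}$. Then

$$
\|I-E\|\le\max_{k\in S}T_k/(\tau rd). \tag{9}
$$

Let $e_k$ be the unit vector in the direction of $D^{1/2}\theta^{(k)}$. By (8), block $(k,h)$ of $\bar Q$ maps $e_h$ to $-(1-z)E_kR_{kh}E_he_k$. The blocks leading to the intercept or to factors outside $S$ map $e_h$ to zero. So the span of the $e_k$ is invariant under $\bar L$ and $\bar L^T$, and $\bar Q$ acts on it as

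$$
W(z,E)=I-(1-z)ERE .
$$

Let $\Delta=I$ for Jacobi. For SSOR, let $\Delta$ be the lower triangular part of $W$, including the diagonal. By (6), the smallest eigenvalue $\Psi(z,E)$ of $\Delta^{-1}W\Delta^{-T}$ is an eigenvalue of $M^{-1}Q$.

The matrix $W(0,I)=I-R$ is positive semidefinite, and its kernel is spanned by $v=(\sqrt{q_k})_k$. Hence $\Psi(0,I)=0$ is a simple eigenvalue, $\Psi$ is smooth near $(0,I)$, and

$$
\partial_z\Psi(0,I)=\frac{v^TRv}{\|\Delta^Tv\|^2}=\frac{\|v\|^2}{\|\Delta^Tv\|^2}>0 .
$$

Choose $c_1,C_1,H$ so that $c_1\le\partial_z\Psi\le C_1$ and $|\Psi(0,E)|\le C\|I-E\|$ whenever $0\le z\le1/H$ and $\|I-E\|\le1/H$. By (9), a large constant $r$ ensures both $\|I-E\|\le1/H$ and $\Psi(0,E)\le c_1/d$ for all $d\ge1$.

Set $\chi=\Psi(\cdot,E)$. Then $\chi(0)>0$, because it is an eigenvalue of $M^{-1}Q$. There are finitely many sets $S$, so the constants can be chosen to work for all of them and for both preconditioners. ∎

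### A.4 Spectra on which CG is slow

Let $1\le\ell\le m$. An *$(m,\ell)$-ladder* is a finite sequence of cycles $(n_i,d_i,w_i)$ whose lengths increase to $m$ and satisfy

$$
\sigma_i:=\frac{4w_i}{d_i}=\frac{n_i^2}{Hm^2},\qquad \frac1{d_{i+1}}\le\sigma_i,\qquad \frac1{d_1}\le\frac{\ell^2}{4Hm^2}. \tag{10}
$$

The cycles may belong to different critical sets.

**Lemma 5.** *Suppose that a design contains an $(m,\ell)$-ladder, and that Lemma 4 applies to each of its cycles.*

*(i) If $\epsilon\le e^{-\ell}$, then $t_\epsilon\ge cm$.*

*(ii) If $\ell=1$ and $t\le cm$, the CG sampler satisfies $\Pr(\|\theta^t-\theta\|_Q\le\eta)\le C\eta$ for all $\mathbf m$, $\theta^0$ and $\eta>0$.*

*Proof.* *Step 1: the eigenvalues form a net.* For cycle $i$, put $x_i(\psi)=\chi_i(\sigma_i\sin^2\psi)$ on $[0,\pi/2]$, and let $[a_i,b_i]$ be its range. Since $1/d_i\le\sigma_i$, Lemma 4 gives

$$
a_i\le c_1/d_i\le c_1\sigma_i\le b_i\le2C_1\sigma_i .
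$$

By (10), the point $c_1\sigma_i$ lies in both the $i$-th and the $(i+1)$-th range. So the union of the ranges is an interval $[a,b]$. We have $b\ge c_1/H$, and therefore

$$
a/b\le(\ell/2m)^2,\qquad b_i/b\le C(n_i/m)^2 .
$$

Parametrize $[a,b]$ by $x=a+(b-a)\sin^2\phi$ with $\phi\in[0,\pi/2]$. Then $dx/d\phi=2\sqrt{(x-a)(b-x)}$. Along $x=x_i(\psi)$, the bounds on $\chi_i'$ give

$$
\frac{dx}{d\psi}\le2C_1\sigma_i\sin\psi\cos\psi\le\frac{2C_1}{c_1}\sqrt{(x-a_i)(b_i-x)} .
$$

Since $x-a_i\le x-a$ and $(b_i-x)/(b-x)\le b_i/b$, we obtain $d\phi/d\psi\le Cn_i/m$.

Every $\psi\in[0,\pi/2]$ is within $\pi/(2n_i)$ of a multiple of $\pi/n_i$ in that interval, and $x_i$ maps these multiples to eigenvalues. Hence, for a constant $C_2\ge2$, every $\phi\in[0,\pi/2]$ is within $C_2/m$ of the angle of an eigenvalue. Fix an inclusion-minimal set $\mathcal E$ of eigenvalues with this property.

*Step 2: proof of (i).* Let $P\in\mathcal P_t$ with $t\le m/(4C_2)$, and let $\|P\|$ be its maximum modulus on $[a,b]$. As a function of $\phi$, it is a trigonometric polynomial of degree at most $2t$. By Bernstein's inequality, its derivative is bounded by $2t\|P\|$. Hence $\max_{\mathcal E}|P|\ge\|P\|/2$.

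Since $\sqrt{a/b}\le1/2$, the extremal property of Chebyshev polynomials gives

$$
1=P(0)\le\|P\|\bigg(\frac{1+\sqrt{a/b}}{1-\sqrt{a/b}}\bigg)^t\le\|P\|e^{3t\sqrt{a/b}}\le\|P\|e^{3\ell/16}.
$$

Consequently

$$
\max_{\mathcal E}|P|\ge\tfrac12e^{-3\ell/16}>e^{-\ell}, \tag{11}
$$

and (i) follows from (3).

*Step 3: proof of (ii).* Let $t\le m/(8C_2)$ and $u=\lceil m/(8C_2)\rceil$. The polynomial $F(x)=b\Phi_u(x)/(u^2x)$ belongs to $\mathcal P_{u-1}$. On $[0,b]$ it satisfies $0\le F(x)\le\min\{1,b/(u^2x)\}$.

List the points of $\mathcal E$ as $x_{(1)}<x_{(2)}<\cdots$, with angles $\phi_j$. Minimality gives $\phi_{j+2}-\phi_j>2C_2/m$, so $\phi_j\ge C_2(j-2)/m$. As $x_{(j)}\ge b(2\phi_j/\pi)^2$, we get $F(x_{(j)})\le16\pi^2/(j-2)^2$ for $j\ge3$. Thus $\sum_jF(x_{(j)})\le C$.

For each $j$, fix a coordinate $\xi_{(j)}$ in (2) with eigenvalue $x_{(j)}$. Suppose that $\|\theta^t-\theta\|_Q\le\eta$, and let $P$ attain the minimum in (2). Then $|P(x_{(j)})\xi_{(j)}|\le\eta$ for all $j$. Applying (11) to $PF$ gives an index $j$ with $|P(x_{(j)})|F(x_{(j)})>1/e$. For this index, $|\xi_{(j)}|\le e\eta F(x_{(j)})$.

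Each $\xi_{(j)}$ has density at most $1/2$, whatever its mean. A union bound shows that the event has probability at most $e\eta\sum_jF(x_{(j)})\le C\eta$. ∎

### A.5 Lower bounds

**Lower bound in Theorem 1(b).** Let $\ell\le m$ be powers of two. Let the table of $(X,X')$ be block diagonal, with one cycle for each $n_i\in\{\ell,2\ell,\dots,m\}$, where

$$
w_i=1,\qquad d_i=4H(m/n_i)^2 .
$$

These cycles satisfy (10), and they use $\sum_in_id_i\le8Hm^2/\ell$ observations. Apply Construction 1 with $S=\{1,\dots,K\}$ and constant $Y_k$, and replicate $r$ times. The design obeys $\Lambda$ by Lemma 3, and it has at most $C_3m^2/\ell$ observations for a constant $C_3$.

Choose $\ell$ as the largest power of two not exceeding $\min\{\log(1/\epsilon),N/C_3\}$. Choose $m$ as the largest power of two with $C_3m^2/\ell\le N$. Then $m\ge\ell$ and $\epsilon\le e^{-\ell}$. Since $\log(1/\epsilon)\le N$, we also have $m\ge c\sqrt{N\log(1/\epsilon)}$. Lemma 5(i) concludes the proof. ∎

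**Lower bound in Theorem 2.** Let $S_1,\dots,S_s$ be disjoint critical sets. We place one cycle in each, keeping different sets exactly independent. For a prime $\beta\ge2K$, put

$$
n_i=\beta^{2^i-1}\quad(0\le i\le s),\qquad m=n_s ,
$$

so that $n_i=\beta n_{i-1}^2$. Let $\Gamma=\mathbb F_\beta^{2^s-1}$. Let $\mathrm{pr}_i$ be the projection onto the subspace $\Gamma_i$ spanned by the first $2^i-1$ coordinates, which has $n_i$ elements. Index the observations by

$$
(x,y,j)\in\Gamma^2\times\{1,\dots,4H\beta\}.
$$

We define variables $X_1,\dots,X_s$ and $Y_1,\dots,Y_K$, giving each its own slope $\zeta\in\mathbb F_\beta$. The variable $X_i$, and each $Y_k$ with $k\in S_i$, equals $\mathrm{pr}_i(x+\zeta y)$. The remaining $Y_k$ equal $x+\zeta y$. For $\zeta\ne\zeta'$, the map $(x,y)\mapsto(x+\zeta y,x+\zeta'y)$ is a bijection of $\Gamma^2$ and of each $\Gamma_i^2$. So these variables are uniform and pairwise independent.

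Choose $2s$ disjoint sets $\mathcal J_i^\pm\subset\{1,\dots,4H\beta\}$ of size $\beta$, and a cyclic permutation $\Pi_i$ of each $\Gamma_i$. Define

$$
X_i'=\begin{cases}\Pi_i^{\pm1}(X_i)&\text{if }x,y\in\Gamma_i\text{ and }j\in\mathcal J_i^\pm,\\ X_i&\text{otherwise.}\end{cases}
$$

Let $Z$ be any of our variables other than $X_i$ and $X_i'$. Consider a slice $\Gamma_i^2\times\{j\}$ with $j\in\mathcal J_i^\pm$. On it, $Z$ is a function of a linear form whose slope differs from that of $X_i$. This includes the case $Z=X_{i'}'$, which equals $X_{i'}$ on the slice. So on the slice $X_i$ is uniform and independent of $Z$, and permuting its values leaves their table unchanged.

It follows that $(X_i',Z)$ and $(X_i,Z)$ have the same table. Hence all pairs of variables other than the pairs $(X_i,X_i')$ are independent.

The table of $(X_i,X_i')$ is a cycle of length $n_i$ with

$$
w_i=\beta n_i,\qquad d_i=\frac{4H\beta m^2}{n_i}=\frac{4Hm^2}{n_{i-1}^2}.
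$$

These cycles satisfy (10) with $\ell=1$.

Apply Construction 1 to each $S_i$, with inputs $X_i,X_i',(Y_k)_{k\in S_i}$ and independent auxiliary randomness. Give each remaining factor $k$ the level $Y_k$, and replicate $r$ times.

Given the auxiliary randomness, each factor is a function of a single input, and its conditional law depends only on the auxiliary randomness of its own set. So two factors that do not lie in a common $S_i$ are independent. By Lemma 3, the design is balanced and obeys $\Lambda$. Lemma 4 applies to every cycle.

The number of observations is $C_4\beta m^2=C_4\beta^{2^{s+1}-1}$ for a constant $C_4$. Take the largest prime $\beta$ for which this is at most $N$. By Bertrand's postulate, $m=\beta^{2^s-1}\ge cN^{\alpha_s}$. Lemma 5(i) concludes the proof. ∎

**Proof of Proposition 2.** Apply Lemma 5(ii) to the two designs above, taking $\ell=1$ in the first. ∎

### A.6 Proofs for Section 5

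**Proof of Corollary 1.** Use the first design of Section A.5 with $\ell=1$, and add one more diagonal block to the table of $(X,X')$. This block is the identity plus the adjacency matrix of a 3-regular expander on $m^2$ vertices. Then $N$ and $p$ are both of order $m^2$. By Lemma 5, CG needs $c\sqrt N$ iterations, each of which costs at least $p$ operations.

Fix two factors $k\ne h$. In the graph of $Q$, contract the edge between level $(+,x)$ of $k$ and level $(-,x)$ of $h$, for every vertex $x$ of the expander. This exhibits the expander as a minor. Bounded-degree expanders have treewidth linear in their size (Grohe and Marx, 2009), so the graph of $Q$ has treewidth at least $cN$.

Under any ordering, the structural nonzeros of the Cholesky factor form a chordal supergraph of that graph. It must contain a clique with $cN$ vertices, and eliminating them takes $cN^3$ operations. ∎

**Proof of Theorem 3.** Note that $\gamma>1$ forces $K\ge3$. Choose a rational $\delta>0$ with $(1-\delta)\gamma>1$. For each column $x$ of $B$, let $\nu_x=\sum_i|B_{ix}|$, so that $n\le\sum_x\nu_x\le3n$.

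Apply Construction 1 for the matrix $(1-\delta)\Lambda$ and $S=\{1,\dots,K\}$. Take the $Y_k$ constant, and let $X=X'$ equal $x$ on $\nu_x$ observations. Replicate $r'$ times. In each factor, fix one level $o$ not of the form $(\pm,x)$. Level $(\pm,x)$ has count at least $r'\nu_x$, and $o$ has count at least $r'n$.

Write each row of $B$, without cancellation, as a sum of at most three signed unit vectors. List the corresponding levels $(\pm,x)$, and pad the list with copies of $o$ to length $K$. Add its $K$ cyclic shifts as new observations. Add also the $K$ cyclic shifts of the list with all signs reversed.

In each factor, level $(\pm,x)$ gains $\nu_x$ observations and $o$ gains at most $2Kn$. So no count grows by more than a factor $1+2K/r'$. The variational formula for the spectral gap is

$$
1-\rho_{kh}=\min_{f_k,f_h}\frac{\|f_k-f_h\|^2}{\min_{a\in\mathbb R}\big(\|f_k-a\mathbb 1\|^2+\|f_h-a\mathbb 1\|^2\big)},
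$$

where the minimum is over pairs with nonzero denominator. The new observations do not decrease the numerator, and they multiply the denominator by at most $1+2K/r'$. Hence $\rho_{kh}\le(1-\delta)\lambda_{kh}+2K/r'$. This is at most $\lambda_{kh}$ for a large constant $r'$, and then $N\le Cn$.

Let $Jf$ equal $\pm f_x$ at level $(\pm,x)$ of every factor, and zero at all other coordinates. Then $VJf$ vanishes on the original observations. It equals $(Bf)_i$ on the shifts of list $i$, and $-(Bf)_i$ on their sign reversals.

Each entry of a list visits each factor in exactly one shift. So the entry of $V^TVJf$ at level $(\pm,x)$ of any factor is $\pm\sum_iB_{ix}(Bf)_i$. At $o$ and at the intercept, the contributions cancel in pairs. The remaining levels receive no contribution. Thus $V^TVJ=JB^TB$. Since $TJ=T_1J$, the identity follows. ∎
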